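# Fluctuations of Nyström Kernel Mean Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A Nyström kernel mean embedding replaces a distribution by $m$ random landmarks with optimal weights. Existing guarantees bound the resulting integration error by its worst case over a ball of functions. We describe the error for each individual square-integrable function, for Matérn-type kernels and smooth densities on closed manifolds of dimension at least three. Although the weights are not regularized, the rule fluctuates like Monte Carlo applied to a ridge regression residual of the integrand. Its variance is within constant factors, above and below, of the squared norm of this residual divided by $m$. The error is asymptotically Gaussian under a Lyapunov-type condition, and the bias is at most of the order of the squared worst-case error. Consequently, one set of weights attains the optimal rate of randomized integration over a whole scale of Sobolev spaces. We also obtain asymptotically exact confidence intervals that shrink faster than $m^{-1/2}$, even for discontinuous integrands.

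## 1. Introduction

A kernel mean embedding is mostly used through the expectations that it encodes. Chatalic et al. (2022) compress it by projecting it on the features of $m$ points drawn uniformly from a dataset. The result is a quadrature rule. When exact kernel means replace the empirical ones, this rule is Bayesian Monte Carlo (Rasmussen and Ghahramani 2003).

The usual analysis bounds the error on an integrand $f$ by the kernel norm of $f$ times the embedding error. This gives no information when $f$ lies outside the reproducing kernel Hilbert space (RKHS), and it does not provide calibrated error bars. Plain Monte Carlo is better understood: its variance is known for every $f\in L^2$, and the central limit theorem yields confidence intervals.

We develop the corresponding theory for the Nyström rule $Q_m$. Suppose that the RKHS is a Sobolev space of order $s$ in dimension $d$, and let $f_\lambda$ be the population kernel ridge regression of $f$. We prove that

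$$\operatorname{Var}(Q_mf)\asymp\frac{\|f-f_\lambda\|_{L^2}^2}{m},\qquad \lambda=m^{-2s/d},$$

for **every** $f\in L^2$, with constants independent of $f$. We also prove that the bias is $O(\lambda)$, and give a quantitative central limit theorem. In particular, for a fixed function of the RKHS, the usual bound is too large by a factor of order at least $\sqrt m$.

Section 2 states the problem and reviews related work, and Section 3 recalls the estimator. The main result is in Section 4, and Section 5 applies it to confidence intervals. The longer proofs are in the appendix.

## 2. Quadrature from mean embeddings

Let $\rho$ be a probability measure on $\mathcal X$. Let $\kappa$ be a continuous positive definite kernel with RKHS $(\mathcal H,\langle\cdot,\cdot\rangle,\|\cdot\|)$ and feature map $\phi(x)=\kappa(x,\cdot)$. We write $\rho f=\int f\,d\rho$ and $\mu=\int\phi\,d\rho$. An approximation $\sum_j\alpha_j\phi(X_j)$ of $\mu$ defines the rule $f\mapsto\sum_j\alpha_jf(X_j)$, which makes sense for functions outside $\mathcal H$ as well.

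### 2.1. Problem

For a fixed integrand and random landmarks, we ask three questions.

1. What is the order of the variance, and how large is the bias?
2. What is the limiting law of the error?
3. Can the size of the error be estimated from the observed function values?

### 2.2. Related work

**Worst-case bounds.** Chatalic et al. (2022) bound the embedding error for general bounded kernels, and Chatalic et al. (2025) treat leverage score sampling. For Sobolev kernels, optimally weighted independent points have worst-case error of order $m^{-s/d}$. This was shown up to small losses by Briol et al. (2019) and Ehler et al. (2019), and without loss by Krieg and Sonnleitner (2021). See Bandoni et al. (2026) and Mahsereci and Karvonen (2026) for recent developments. Guarantees outside the RKHS rely on control of the weights (Kanagawa et al. 2016), for which the available bounds deteriorate when points are close together (Karvonen et al. 2019).

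**Randomized integration.** The best root mean square error on a Sobolev ball of order $\beta$ is $m^{-1/2-\beta/d}$ (Bakhvalov 1959; Novak 1988). Improvements over Monte Carlo are usually obtained by stratification or by control variates with sample splitting (Oates et al. 2017). Leluc et al. (2025) reach the optimal rate for Hölder smoothness at most one, using nearest neighbors.

Central limit theorems at fast rates are known for scrambled nets (Loh 2003), for determinantal points (Bardenet and Hardy 2020), and for least squares with fewer control variates than points (Portier and Segers 2019). The Nyström rule interpolates, and uses the same points for fitting and integrating. We know of no earlier limit law or two-sided variance estimate for each integrand in this setting.

**Techniques.** We use the Newton basis of Müller and Schaback (2009). Our localization estimate is related to the decay of Lagrange functions at quasi-uniform points (Hangelbroek et al. 2010), and borrows the idea of a random minimal radius from stochastic homogenization (Gloria et al. 2020). The variance lower bound ends with a reverse Poincaré argument, as in Schulte and Trapp (2024). The normal approximation follows the approach of Chatterjee (2008).

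## 3. The Nyström rule

Let $X_1,\dots,X_n$ be i.i.d. from $\rho$, with empirical measure $\hat\rho_n$. By exchangeability, we may take the first $m$ points as landmarks. Sampling with replacement reduces to this case by counting distinct landmarks.

For a finite set $X$, let $P_X$ be the orthogonal projection on $\operatorname{span}\{\phi(x):x\in X\}$. Let $I_Xf$ be the element of this span that agrees with $f$ on $X$, and set $Q_Xf=\rho(I_Xf)$. For $X=\{X_1,\dots,X_m\}$, define

$$Q_mf=\rho(I_Xf),\qquad \hat Q_{m,n}f=\hat\rho_n(I_Xf).$$

**Computation.** Let $K_m$ and $K_{mn}$ be the kernel matrices of the landmarks against themselves and against the dataset. The weights of $\hat Q_{m,n}$ are $n^{-1}K_m^{-1}K_{mn}1_n$, as in Chatalic et al. (2022). Those of $Q_m$ are $\alpha=K_m^{-1}(\mu(X_j))_{j\le m}$. Writing $\mathbf f=(f(X_j))_{j\le m}$, we also use the jackknife statistic

$$\hat\sigma_m^2=\sum_{i=1}^m\big(Q_Xf-Q_{X\setminus\{X_i\}}f\big)^2=\sum_{i=1}^m\left(\frac{\alpha_i\,(K_m^{-1}\mathbf f)_i}{(K_m^{-1})_{ii}}\right)^2 .$$

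Once $K_m^{-1}$ is available, it costs $O(m^2)$ operations.

## 4. Theoretical analysis

### 4.1. Setting and notations

We write $\|\cdot\|_q$ for the norm of $L^q(\rho)$, and $\|\cdot\|_{L^q}$ for moments of random variables. Let $Tw=\int\kappa(\cdot,y)w(y)\,d\rho(y)$.

**Assumption 4.1.** *The set $\mathcal X\subset\mathbb R^D$ is a compact connected smooth submanifold without boundary, of dimension $d\ge3$. The measure $\rho$ has a smooth positive density on it.*

**Assumption 4.2.** *The operator $T$ is injective, and is an elliptic pseudodifferential operator of class $S^{-2s}_{1,0}$ for some real $s>d/2$.*

Assumption 4.2 holds for every Matérn kernel on $\mathbb R^D$, including the Laplace kernel, with $s=\nu+d/2$ if the kernel has order $\nu$. Indeed, in coordinates that flatten $\mathcal X$, restricting the kernel amounts to integrating its symbol over the $D-d$ normal frequencies. That symbol has order $-2\nu-D$ and positive principal part, so the result is elliptic of order $-2\nu-d$. Injectivity follows from positivity of the spectral density. Computing $\hat Q_{m,n}$ therefore requires no knowledge of the manifold or the density.

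Under these assumptions, $A=T^{-1}$ is an elliptic pseudodifferential operator of order $2s$, and $\mathcal H$ is the Sobolev space $H^s$ with an equivalent norm. Moreover, $\langle u,v\rangle=\rho(vAu)$ for $u\in H^{2s}$. We refer to Taylor (1981) for this calculus. Set

$$\nu=s-d/2,\qquad h=m^{-1/d},\qquad \lambda=h^{2s},\qquad f_\lambda=T(T+\lambda)^{-1}f.$$

We measure the ridge residual, and its $L^q$ analogue, by

$$\mathcal R_m(f)=\|f-f_\lambda\|_2,\qquad \mathcal R_{m,q}(f)=\inf_{w\in L^q}\big(\|f-Tw\|_q+\lambda\|w\|_q\big).$$

Since $f-f_\lambda=\lambda(T+\lambda)^{-1}f$, we have $\mathcal R_m\le\mathcal R_{m,2}\le2\mathcal R_m$. The parameter $\lambda$ appears only in the analysis.

### 4.2. Error decomposition

We study the effect of adding landmarks. For a finite set $X$ and $y\notin X$, define the power function and the Newton function by

$$\pi(y)=\|(I-P_X)\phi(y)\|,\qquad u_y=(I-P_X)\phi(y)/\pi(y).$$

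The normalized coefficients of $f$ and $\mu$ along $u_y$ are

$$\zeta(y)=h^{\nu}\,\frac{(f-I_Xf)(y)}{\pi(y)},\qquad \eta(y)=h^{-\nu-d}\rho(u_y).$$

We write $\zeta(y;X)$, and similarly for the other quantities, when $X$ needs to be specified.

**Lemma 4.1 (Increments).** *Let $S$ be a finite set disjoint from $X$, and $\Gamma_S=(\langle u_y,u_z\rangle)_{y,z\in S}$. Then*

$$m\,(Q_{X\cup S}f-Q_Xf)=\zeta_S^\top\Gamma_S^{-1}\eta_S .$$

*Proof of Lemma 4.1:* Choose $\tilde f\in\mathcal H$ equal to $f$ on $X\cup S$. The difference of the two rules is $\langle(P_{X\cup S}-P_X)\tilde f,\mu\rangle$, and $P_{X\cup S}-P_X$ is the projection on the span of $(u_y)_{y\in S}$. Finally, $\langle\tilde f,u_y\rangle=h^{-\nu}\zeta(y)$ and $\langle\mu,u_y\rangle=h^{\nu+d}\eta(y)$. □

We will show that Newton functions are localized, so that distant landmarks hardly interact. Conversely, the increments along a chain of nearby landmarks determine $\zeta$, which gives the variance lower bound. The bias is controlled by moving all landmarks along flows that preserve $\rho$.

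### 4.3. Main result

Let $\sigma_m(f)^2=\operatorname{Var}(Q_mf)$ and $b_m(f)=\mathbf EQ_mf-\rho f$. Let $d_W$ denote the 1-Wasserstein distance.

**Theorem 4.1.** *Let Assumptions 4.1 and 4.2 hold. There are positive constants $c,C,m_0$, depending only on $\kappa$ and $\rho$, such that the following holds for all $m\ge m_0$ and all $f\in L^2(\rho)$.*

*(a) The variance satisfies*

$$c\,\frac{\mathcal R_m(f)^2}{m}\le\sigma_m(f)^2\le\mathbf E\hat\sigma_m^2\le C\,\frac{\mathcal R_m(f)^2}{m}.$$

*(b) The bias satisfies $|b_m(f)|\le C\,m^{-2s/d}\|f\|_2$.*

*(c) Let $2<q<3$ and $0<a<1-2/q$. If $f\in L^q(\rho)$ is nonzero, then*

$$d_W\!\left(\frac{Q_mf-\mathbf EQ_mf}{\sigma_m(f)},\,N(0,1)\right)+\frac{\mathbf E|\hat\sigma_m^2-\mathbf E\hat\sigma_m^2|}{\sigma_m(f)^2}\le\frac{C_{q,a}}{m^a}\left(\frac{\mathcal R_{m,q}(f)}{\mathcal R_m(f)}\right)^2,$$

*where $C_{q,a}$ depends only on $\kappa,\rho,q,a$.*

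For comparison, Lyapunov's condition for a Monte Carlo average of a centered function $g_m$ reads $m^{-(1-2/q)}(\|g_m\|_q/\|g_m\|_2)^2\to0$. Part (c) has the same form, with the residual in place of $g_m$ and an arbitrarily small loss in the exponent.

The order in (b) is attained by $f=\mu$. Indeed, $-b_m(\mu)$ is the mean squared worst-case error, which is at least $cm^{-2s/d}$ (Krieg and Sonnleitner 2021).

**Corollary 4.1 (Optimal rates).** *For every $0\le\beta\le2s-d/2$ and $m\ge m_0$,*

$$\|Q_mf-\rho f\|_{L^2}\le C\,m^{-1/2-\beta/d}\,\|f\|_{H^\beta}.$$

No randomized method using $m$ function values has a better rate on these classes. The same weights are thus optimal for functions rougher than those of the RKHS, for the RKHS itself, and for a range of smoother functions.

**Corollary 4.2 (Compression of a dataset).** *For $m_0\le m\le n/2$ and $f\in L^2(\rho)$,*

$$\mathbf E\big(\hat Q_{m,n}f-\hat\rho_nf\big)^2\asymp\frac{\mathcal R_m(f)^2}{m}+b_m(f)^2.$$

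*In particular, for $0<\beta\le2s-d/2$, order $n^{d/(d+2\beta)}$ landmarks give root mean square error $O(n^{-1/2})$ for each $f\in H^\beta$.*

For $f\in\mathcal H$, this is $n^{d/(d+2s)}=o(\sqrt n)$ landmarks. Controlling the error for all functions of the unit ball simultaneously requires order $n^{d/(2s)}$.

## 5. Application: confidence intervals

Fix a nonzero $f\in L^q(\rho)$. Suppose that, for some $q$ and $a$ as in Theorem 4.1,

$$m^{-a}\left(\frac{\mathcal R_{m,q}(f)}{\mathcal R_m(f)}\right)^2\to0\qquad\text{and}\qquad\frac{\sqrt m\,\lambda}{\mathcal R_m(f)}\to0.\tag{1}$$

The first condition prevents the residual from concentrating on a few cells of diameter $h$. The second makes the bias negligible, and asks that the kernel be smooth enough relative to $f$.

**Theorem 5.1.** *Let Assumptions 4.1 and 4.2 and condition (1) hold, and let $m\to\infty$.*

1. *The ratio $(Q_mf-\rho f)/\sigma_m(f)$ converges in law to $N(0,1)$.*
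2. *For $z>0$, the interval $Q_mf\pm z\hat\sigma_m$ covers $\rho f$ with asymptotic probability at least $\Pr[|N(0,1)|\le z]$. With probability tending to one, $\hat\sigma_m\asymp\sigma_m(f)$.*
3. *Fix $J\ge2$. The Student interval formed from $J$ independent copies of $Q_mf$ has asymptotically exact coverage of $\rho f$. If $m=o(n)$, the Student interval formed from $\hat Q_{m,n}f$ on $J$ disjoint landmark sets has asymptotically exact coverage of $\hat\rho_nf$.*

Condition (1) holds whenever $\mathcal R_m(f)\ge cm^{-\beta/d}$ for some $\beta<2s-d/2$, and $f$ belongs to a Besov space $B^{\beta'}_{q,\infty}$ with

$$0<\beta'<2s,\qquad \beta'-d/q>\beta-d/2.\tag{2}$$

For a function in $B^\beta_{2,\infty}$, the Sobolev embedding already gives equality in the second relation, so any strict improvement suffices.

For example, (1) holds for the indicator of a region with nonempty smooth boundary. The intervals then have width of order $m^{-1/2-1/(2d)}$, for every kernel satisfying Assumption 4.2. Both claims are checked in Appendix E.

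## 6. Conclusion

On a fixed integrand, the Nyström rule has a variance of the order of that of Monte Carlo on a ridge residual, and it obeys a similar central limit theorem. This gives optimal rates and valid error bars without changing the landmarks or the weights.

Our results do not cover boundaries, vanishing densities, dimensions one and two, or the Gaussian kernel. We use $d\ge3$ to bound moments of order greater than two of the weights. The bias estimate uses the smoothness of the density and the absence of a boundary.

## References

- von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*
- Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. *Vestnik MGU.*
- Bandoni, E., C. P. Robert and J. Stoehr (2026). Rate-optimal randomised kernel quadrature. arXiv:2605.18134.
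- Bardenet, R. and A. Hardy (2020). Monte Carlo with determinantal point processes. *Ann. Appl. Probab.*
- Briol, F.-X., C. Oates, M. Girolami, M. Osborne and D. Sejdinovic (2019). Probabilistic integration: a role in statistical computation? *Statist. Sci.*
- Chatalic, A., N. Schreuder, A. Rudi and L. Rosasco (2022). Nyström kernel mean embeddings. *ICML.*
- Chatalic, A., N. Schreuder, E. De Vito and L. Rosasco (2025). Efficient numerical integration in reproducing kernel Hilbert spaces via leverage scores sampling. arXiv:2311.13548.
- Chatterjee, S. (2008). A new method of normal approximation. *Ann. Probab.*
- Ehler, M., M. Gräf and C. Oates (2019). Optimal Monte Carlo integration on closed manifolds. *Stat. Comput.*
- Fuselier, E. and G. Wright (2012). Scattered data interpolation on embedded submanifolds with restricted positive definite kernels: Sobolev error estimates. *SIAM J. Numer. Anal.*
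- Gloria, A., S. Neukamm and F. Otto (2020). A regularity theory for random elliptic operators. *Milan J. Math.*
- Hangelbroek, T., F. Narcowich and J. Ward (2010). Kernel approximation on manifolds I: bounding the Lebesgue constant. *SIAM J. Math. Anal.*
- Kanagawa, M., B. Sriperumbudur and K. Fukumizu (2016). Convergence guarantees for kernel-based quadrature rules in misspecified settings. arXiv:1605.07254.
- Karvonen, T., M. Kanagawa and S. Särkkä (2019). On the positivity and magnitudes of Bayesian quadrature weights. arXiv:1812.08509.
- Krieg, D. and M. Sonnleitner (2021). Function recovery on manifolds using scattered data. arXiv:2109.04106.
- Leluc, R., F. Portier, J. Segers and A. Zhuman (2025). Speeding up Monte Carlo integration: control neighbors for optimal convergence. *Bernoulli.*
- Loh, W.-L. (2003). On the asymptotic distribution of scrambled net quadrature. *Ann. Statist.*
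- Mahsereci, M. and T. Karvonen (2026). Bayesian quadrature. arXiv:2602.16218.
- Müller, S. and R. Schaback (2009). A Newton basis for kernel spaces. *J. Approx. Theory.*
- Narcowich, F., J. Ward and H. Wendland (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.*
- Novak, E. (1988). *Deterministic and Stochastic Error Bounds in Numerical Analysis.* Springer.
- Oates, C., M. Girolami and N. Chopin (2017). Control functionals for Monte Carlo integration. *J. R. Stat. Soc. B.*
- Portier, F. and J. Segers (2019). Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.*
- Rasmussen, C. and Z. Ghahramani (2003). Bayesian Monte Carlo. *NIPS.*
- Schulte, M. and V. Trapp (2024). Lower bounds for variances of Poisson functionals. *Electron. J. Probab.*
- Taylor, M. (1981). *Pseudodifferential Operators.* Princeton University Press.
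- Triebel, H. (1992). *Theory of Function Spaces II.* Birkhäuser.

## Structure of the Appendix

Appendix A collects analytic tools. Appendix B proves that Newton functions are localized, and Appendix C deduces moment bounds for the increments. Appendix D proves Theorem 4.1, and Appendix E proves its consequences.

## A. Additional notations and analytic tools

Constants may change from line to line, but never depend on $m$, $f$ or the landmarks. We take $m$ large throughout. Euclidean distances are rescaled so that $\mathcal X$ has diameter one. Balls are taken in $\mathcal X$, so $\rho(B(x,R))\asymp R^d$ for $R\le1$.

Fix a smooth nonincreasing function $\chi$, equal to one on $[0,1]$ and zero on $[2,\infty)$. Put $\chi_{x,R}(y)=\chi(|y-x|/R)$. Fix also $0<\gamma<\min(1,\nu)$.

Let $V_X=\{v\in\mathcal H:v|_X=0\}$. The function $u_x$ is a unit vector of $V_X$, and

$$\langle u_x,v\rangle=v(x)/\pi(x)\quad(v\in V_X),\qquad u_x(x)=\pi(x).\tag{3}$$

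We use two standard facts. First, if every point of $\mathcal X$ is within distance $t$ of a zero of $v\in\mathcal H$, then

$$\|v\|_2\le Ct^s\|v\|,\qquad\|v\|_\infty\le Ct^\nu\|v\|,\qquad|v(y)-v(z)|\le Ct^{\nu-\gamma}|y-z|^\gamma\|v\|.\tag{4}$$

The first inequality is the zeros lemma (Narcowich et al. 2005; Fuselier and Wright 2012). The other two follow by Gagliardo–Nirenberg interpolation.

Second, the Schwartz kernel of $A$ is bounded by $C|y-z|^{-d-2s}$ off the diagonal. Hence, if the supports of $u,v\in\mathcal H$ are at distance at least $R>0$,

$$|\langle u,v\rangle|\le CR^{-d-2s}\|u\|_1\|v\|_1.\tag{5}$$

**Lemma A.1 (Commutator).** *Let $0<\epsilon\le1$, and let $u,v\in\mathcal H$ be supported in $B(x,16R)$. Suppose that $\|u\|_2\le(\epsilon R)^s\|u\|$ and $\|v\|_2\le(\epsilon R)^s\|v\|$. Then*

$$|\langle\chi_{x,R}u,v\rangle-\langle u,\chi_{x,R}v\rangle|\le C\epsilon\|u\|\|v\|.$$

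*Proof of Lemma A.1:* For $R\ge1$ the cutoff is constant. Otherwise, we use that the commutator of an operator of order $2s$ with a smooth function is bounded from $H^{s-1/2}$ to $H^{-s+1/2}$. This bound is uniform over bounded families of symbols and functions. By interpolation, $\|u\|_{H^{s-1/2}}\le C\epsilon^{1/2}\|u\|$, and likewise for $v$. This proves the claim when $R$ is bounded below.

For small $R$, work in one of finitely many charts, where the inner product is represented by a symbol $a\in S^{2s}_{1,0}$. Under the dilation $\tilde u(y)=u(x+Ry)$, the inner product becomes $R^{d-2s}$ times the form with symbol $a_R(y,\xi)=R^{2s}a(x+Ry,\xi/R)$. We have

$$|\partial_y^\alpha\partial_\xi^\beta a_R|\le C_{\alpha\beta}(R+|\xi|)^{2s-|\beta|}.$$

Thus $(1-\chi(|\xi|))a_R$ is uniformly bounded in $S^{2s}_{1,0}$. The remaining part has a uniformly bounded Schwartz kernel, so it is bounded on $L^2$ of a fixed ball. The dilated cutoffs are uniformly smooth. The quantity to estimate is therefore at most $CR^{d-2s}\|\tilde u\|_{H^{s-1/2}}\|\tilde v\|_{H^{s-1/2}}$.

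Finally, $\|\tilde u\|_{L^2(\mathbb R^d)}\le C\epsilon^sR^\nu\|u\|$ and $\|\tilde u\|_{H^s}\le CR^\nu\|u\|$. Hence $\|\tilde u\|_{H^{s-1/2}}\le C\epsilon^{1/2}R^\nu\|u\|$, and likewise for $v$. □

## B. Localization of Newton functions

Let $\epsilon>0$ be a small constant, fixed in the proof of Lemma B.1. Define $L(x;X)$ as the smallest $L\ge h$ such that

$$\operatorname{dist}(z,X)^2\le\epsilon^2L\,(L+|z-x|)\quad\text{for all }z\in\mathcal X.$$

Adding points to $X$ cannot increase this radius. The triangle inequality gives

$$L(y;X)\le L(x;X)+\sqrt{L(x;X)\,|x-y|}.\tag{6}$$

If $x$ is fixed and $X$ contains at least $m/4$ independent samples from $\rho$, then

$$\Pr[L(x;X)>th]\le Ce^{-ct^d},\qquad t\ge1.\tag{7}$$

Indeed, on this event there are $j\ge0$ and $z\in B(x,2^jth)$ with $\operatorname{dist}(z,X)>\epsilon2^{j/2}th/2$. Cover this ball by $C2^{jd/2}$ balls of radius $\epsilon2^{j/2}th/4$. One of them is empty, which has probability at most $C2^{jd/2}\exp(-c2^{jd/2}t^d)$. Summing over $j$ gives (7).

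**Lemma B.1.** *Let $x\notin X$ and $L=L(x;X)$, and put $\omega_L(x,y)=(1+|x-y|/L)^{-d-\nu/4}$. Then:*

1. *$|u_x(y)|\le CL^\nu\omega_L(x,y)$ for all $y$.*
2. *$|\langle u_x,u_y\rangle|\le C\omega_L(x,y)$ for $y\notin X$.*
3. *$|\langle u_x,v\rangle|\le C\omega_L(x,y)\|v\|$ for every $v\in\mathcal H$ supported in $B(y,h)$.*
4. *$|u_x(y)-u_x(x)|\le CL^{\nu-\gamma}|x-y|^\gamma$ when $|x-y|\le h$.*

*Proof of Lemma B.1:* Put $R_j=2^jL$, $\psi_0=\chi_{x,L}$, and $\psi_j=\chi_{x,R_j}-\chi_{x,R_{j-1}}$ for $j\ge1$. These functions form a finite partition of unity. Let $v_j=\psi_ju_x\in V_X$ and $a_j=\|v_j\|$.

Every point is within $2\epsilon2^{j/2}L$ of a zero of $v_j$. By (4), with constants independent of $\epsilon\le1$,

$$\|v_j\|_2\le C(\epsilon R_j)^sa_j,\qquad\|v_j\|_1\le C\epsilon^sR_j^{d+\nu}a_j,\qquad\|v_j\|_\infty\le C(2^{j/2}L)^\nu a_j.\tag{8}$$

By (3), $\langle u_x,\psi_iv_i\rangle=\psi_i(x)^2=\mathbf 1_{i=0}$. Therefore

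$$a_i^2=\mathbf 1_{i=0}+\sum_j\big(\langle\psi_iv_j,v_i\rangle-\langle v_j,\psi_iv_i\rangle\big).$$

For $|i-j|\le2$, Lemma A.1 bounds the summand by $C\epsilon a_ia_j$. For $|i-j|\ge3$, we have $\psi_iv_j=0$, and the supports of $v_i$ and $v_j$ are at distance at least $c\max(R_i,R_j)$. Then (5) and (8) bound the summand by $C\epsilon2^{-|i-j|(d+\nu)}a_ia_j$. It follows that

$$a_i\le\mathbf 1_{i=0}+C\epsilon\sum_j2^{-|i-j|(d+\nu)}a_j.$$

Set $b=d+3\nu/4$ and $a_*=\max_j2^{bj}a_j$. Since $b<d+\nu$, we obtain $a_*\le1+C\epsilon a_*$. Fixing $\epsilon$ small enough gives

$$a_j\le2\cdot2^{-bj}.$$

At most three of the $\psi_j(y)$ are nonzero, and these indices satisfy $2^j\asymp1+|x-y|/L$. Claim 1 now follows from (8). By (3), only the same indices contribute to $\sum_j\langle v_j,u_y\rangle$, which proves claim 2. Claim 4 is (4) applied to $v_0$.

Claim 3 follows from the Cauchy–Schwarz inequality if $|x-y|\le8L$. Otherwise, let $R_k<|x-y|\le R_{k+1}$. The terms $j\ge k-1$ contribute at most $C2^{-bk}\|v\|$ to $\sum_j|\langle v_j,v\rangle|$. For $j\le k-2$, the supports are at distance at least $R_k/4$, and (4) gives $\|v\|_1\le Ch^{d+\nu}\|v\|$. By (5) and (8), these terms contribute at most

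$$C\sum_{j\le k-2}2^{-(k-j)(d+\nu)}2^{-bj}\|v\|\le C2^{-bk}\|v\|.\qquad\square$$

In particular, claim 1 gives

$$\pi(x)\le CL^\nu,\qquad\|u_x\|_1\le CL^{\nu+d},\qquad\pi(x)\|u_x\|_1\le CL^{2s}.\tag{9}$$

## C. Moments of the increments

Let $Z=\{X_1,\dots,X_M\}$ with $m\le M\le2m$. We write $Z_{-i}$ and $Z_{-ij}$ for $Z$ with one or two points removed. For $i\ne j$, define

$$\Delta_i=Q_Zf-Q_{Z_{-i}}f,\qquad\Delta_i^j=Q_{Z_{-j}}f-Q_{Z_{-ij}}f,\qquad\Delta_{ij}=\Delta_i-\Delta_i^j.$$

Fix $2\le q<3$. Write $f=f_0+Tw$ with $\|f_0\|_q+\lambda\|w\|_q\le2\mathcal R_{m,q}(f)$, and set $e_q=\mathcal R_{m,q}(f)/m$. Let $\omega=\omega_h$ and $\omega_{ij}=\omega(X_i,X_j)$. Uniformly in $x$,

$$\int\omega(x,y)\,d\rho(y)\asymp1/m.$$

Split the indices into two halves $J_1,J_2$. For a sufficiently large constant $C_0$, define

$$\ell_i=h^{-1}\max_{t=1,2}L\big(X_i;\{X_j:j\in J_t\setminus\{i\}\}\big),\qquad D_i=\prod_{\substack{j\ne i\\|X_j-X_i|\le h}}\frac{C_0h}{|X_j-X_i|},$$

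$$W_i=m\int\omega(X_i,y)\,\lambda|w(y)|\,d\rho(y)+\sum_j\omega_{ij}|f_0(X_j)|D_j.$$

**Lemma C.1.** *Let $k=d+2\nu$. At the point $X_i$, for $X=Z_{-i}$ or $X=Z_{-ij}$,*

$$|\zeta|\le C\ell_i^kW_i,\qquad|\eta|\le C\ell_i^k,\qquad c/D_i\le h^{-\nu}\pi\le C\ell_i^k.$$

*Moreover, with $Y_{ij}=C(\ell_i\ell_j)^{3k}(W_i+W_j)/m$,*

$$|\Delta_i|+|\Delta_i^j|\le C\ell_i^{2k}W_i/m\le Y_{ij},\qquad|\Delta_{ij}|\le\omega_{ij}Y_{ij}.$$

*Proof of Lemma C.1:* One half of the indices does not contain $j$, so $L(X_i;X)\le h\ell_i$. Consider

$$g_i(y)=\chi_{X_i,h/2}(y)\prod_{\substack{j\ne i\\|X_j-X_i|\le h}}\frac{(y-X_j)\cdot(X_i-X_j)}{|X_i-X_j|^2}.$$

This function is supported in $B(X_i,h)$, equals one at $X_i$, and vanishes on $Z_{-i}$. By the product rule, its derivatives of order $l\le\lceil s\rceil$ are bounded by $Ch^{-l}D_i$, provided that $C_0$ is large enough. Hence $\|g_i\|\le Ch^{-\nu}D_i$, and (3) gives the lower bound on $\pi$.

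The function $\tilde f=Tw+\sum_jf_0(X_j)g_j$ agrees with $f$ on $Z$. Therefore

$$\zeta=h^\nu\rho(w\,u_{X_i})+h^\nu\sum_jf_0(X_j)\langle g_j,u_{X_i}\rangle.$$

The bound on $\zeta$ follows from claims 1 and 3 of Lemma B.1, using $h^{2\nu}=m\lambda$ and $\omega_L\le(L/h)^{d+\nu/4}\omega$. The upper bounds on $\eta$ and $\pi$ follow from (9). Lemma 4.1 then bounds the first differences.

For the second difference, take $X=Z_{-ij}$ and $S=\{X_i,X_j\}$. Lemma 4.1 gives $m\Delta_{ij}=\zeta_S^\top(\Gamma_S^{-1}-I)\eta_S$. By Lemma B.1, the off-diagonal entry $g$ of $\Gamma_S$ satisfies $|g|\le C\ell_i^k\omega_{ij}$. If $|g|\le1/2$, we use $\|\Gamma_S^{-1}-I\|\le2|g|$. Otherwise $1\le C\ell_i^k\omega_{ij}$, and we use $|\Delta_{ij}|\le|\Delta_i|+|\Delta_i^j|$. □

Call a law of $(X_1,\dots,X_M)$ *tame* if the points are independent with law $\rho$, with two possible exceptions: one point may be deterministic, and another may have a density bounded by $C_1m$ with respect to $\rho$. Here $C_1$ is a sufficiently large fixed constant. We write $\mathbf E^*$ for expectation under a tame law.

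**Lemma C.2.** *For each $l\ge0$, every moment of $N^{(l)}=\sum_j\omega_{1j}\ell_j^l$ is bounded uniformly over tame laws. Moreover, there is $p<\infty$ such that every nonnegative function $U$ of the points satisfies*

$$\mathbf E[UW_1^q]\le C\,\mathcal R_{m,q}(f)^q\,\sup_{\mathrm{tame}}(\mathbf E^*U^p)^{1/p}.$$

*Proof of Lemma C.2:* Given $X_1$ and $X_j$, the variable $N=N^{(0)}$ is a sum of independent variables in $[0,1]$ with bounded total mean. Its conditional moments are therefore bounded. By (7), so are those of $\ell_j$. Jensen's inequality then gives, for $r\ge1$,

$$\mathbf E^*(N^{(l)})^r\le\sum_j\mathbf E^*[\omega_{1j}N^{r-1}\ell_j^{lr}]\le C\,\mathbf E^*N\le C.$$

Next, Hölder's inequality gives

$$W_1^q\le Cm\int\omega(X_1,z)|\lambda w(z)|^q\,d\rho(z)+CN^{q-1}\sum_j\omega_{1j}|f_0(X_j)|^qD_j^q.$$

Multiply by $U$ and take expectations. For a term $j\ne1$, condition on $X_j=z$ and absorb $\omega(X_1,z)$ into the law of $X_1$. The term is at most

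$$\frac Cm\int|f_0(z)|^q\,\mathbf E^*_z[UN^{q-1}D_j^q]\,d\rho(z),$$

where $\mathbf E^*_z$ is tame and $X_j=z$. Under this law, $D_j$ is a product of independent factors. For $q<q'<d$,

$$\int_{B(z,h)}(h/|y-z|)^{q'}\,d\rho(y)\le C/m,$$

so $\mathbf E^*_zD_j^{q'}\le C(1+C/m)^M\le C$. Hölder's inequality now bounds the inner expectation by $C(\mathbf E^*_zU^p)^{1/p}$ for $p$ large enough. There are at most $2m$ such terms.

For $j=1$, argue in the same way after fixing only $X_1=z$. For the integral involving $w$, change only the law of $X_1$. □

Since $\ell_1^l\le N^{(l)}$, Lemmas C.1 and C.2 imply

$$\|\Delta_i\|_{L^q}+\|\Delta_i^j\|_{L^q}\le Ce_q,\qquad\sum_{i\ne j}\mathbf E[\omega_{ij}Y_{ij}^q]\le Cm\,e_q^q.$$

The differences are exchangeable. Hence, for each pair $i\ne j$,

$$\mathbf E\Big[\omega_{ij}\big(|\Delta_i|^q+|\Delta_i^j|^q+|\Delta_{ij}/\omega_{ij}|^q\big)\Big]\le Ce_q^q/m.\tag{10}$$

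In particular, $\|\Delta_{ij}\|_{L^2}\le Ce_2/\sqrt m$. Now let $\mathcal G$ be generated by a subset of the points that omits $X_i$ or $X_j$. Then $\mathbf E[\omega_{ij}\mid\mathcal G]\le C/m$. The conditional Hölder inequality and (10) give

$$\big\|\mathbf E[\Delta_{ij}\mid\mathcal G]\big\|_{L^q}\le Ce_q/m.\tag{11}$$

Finally, the weight of $X_i$ is $\rho(u_{X_i})/\pi(X_i)$, computed for $X=Z_{-i}$. Its absolute value is at most $C\ell_i^kD_i/m$. Conditioning on $X_i$ shows that

$$\|Q_mf\|_{L^q}\le C\|f\|_q.\tag{12}$$

## D. Proof of the main result

Unless stated otherwise, $M=m$. We abbreviate $\mathcal R=\mathcal R_m(f)$ and $F=Q_mf$.

### D.1. Upper bound on the variance

The Efron–Stein inequality gives

$$\operatorname{Var}F\le\sum_i\mathbf E\Delta_i^2=\mathbf E\hat\sigma_m^2\le Cme_2^2\le C\mathcal R^2/m.$$

### D.2. Lower bound on the variance

An increment equals $\zeta\eta/m$, and $\eta$ may vanish. The following lemma recovers $\zeta$ from several increments.

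**Lemma D.1.** *Fix $N\ge1$ and $c>0$. Let $\Gamma\succeq cI$ be a symmetric matrix with unit diagonal and size between $2$ and $N+1$. Suppose that the graph with edges $\{ij:\Gamma_{ij}\ge c\}$ is connected, and that $c\le|\eta|_\infty\le1/c$. Then, for every vector $\zeta$ and every real $\tau$,*

$$|\zeta|_\infty\le C(N,c)\max_{S\ne\emptyset}\big|\zeta_S^\top\Gamma_S^{-1}\eta_S-\tau|S|\big|.$$

*Proof of Lemma D.1:* The admissible pairs $(\Gamma,\eta)$ form a compact set. By homogeneity in $(\zeta,\tau)$, it suffices to show that the maximum vanishes only when $\zeta=0$ and $\tau=0$. Suppose that it vanishes.

Singletons give $\zeta_i\eta_i=\tau$. If $\tau\ne0$, take an edge $ij$, and set $g=\Gamma_{ij}$ and $z=\eta_i/\eta_j$. The equation for $S=\{i,j\}$ reads

$$2\tau-g\tau(z+1/z)=2\tau(1-g^2).$$

Thus $z+1/z=2g$, which is impossible because $|g|<1$. So $\tau=0$.

We show that $\zeta_i=0$ by induction on the distance $l$ from $i$ to $\{j:\eta_j\ne0\}$, in the graph of all nonzero entries of $\Gamma$. Singletons settle $l=0$. For $l\ge1$, let $S=(i_0,\dots,i_l=i)$ be a shortest path. Then $\Gamma_S$ is tridiagonal with nonzero entries next to the diagonal, and $\eta_S=(\eta_{i_0},0,\dots,0)\ne0$.

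Let $v=\Gamma_S^{-1}\eta_S$. If $v_l=0$, rows $l,l-1,\dots,1$ of $\Gamma_Sv=\eta_S$ successively force $v=0$, a contradiction. By induction, $0=\zeta_S^\top v=\zeta_iv_l$, so $\zeta_i=0$. □

Write $\zeta_i,\pi_i,u_i$ for the quantities at $X_i$ with $X=Z_{-i}$.

**Step 1: $\|\zeta_1\|_{L^2}\ge c\mathcal R$.** Let $\varphi=(I+\lambda A)^{-1}(f-f_\lambda)$ and $\psi=\lambda A\varphi$. Then $\|\varphi\|_2\le\mathcal R$, $\|\psi\|_2\le\mathcal R$ and $\rho(f\psi)=\mathcal R^2$.

We have $I_Zf=I_{Z_{-i}}f+h^{-\nu}\zeta_iu_i$. In particular, the coefficient of $\phi(X_i)$ in $I_Zf$ is $h^{-\nu}\zeta_i/\pi_i$. Take expectations in

$$\mathcal R^2=\rho\big((f-I_Zf)\psi\big)+\lambda\langle I_Zf,\varphi\rangle.$$

Using $m\lambda=h^{2\nu}$ and the independence of $X_1$ and $Z_{-1}$, we obtain

$$\mathcal R^2=\mathbf E\Big[\zeta_1\Big(h^{-\nu}\pi_1\psi(X_1)-h^{-\nu}\rho(u_1\psi)+\frac{h^\nu}{\pi_1}\varphi(X_1)\Big)\Big].$$

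Conditionally on $X_1$, the variables $h^{-\nu}\pi_1$, $h^{-\nu}\|u_1\|_\infty$ and $h^\nu/\pi_1\le CD_1$ have bounded second moments. The Cauchy–Schwarz inequality gives $\mathcal R^2\le C\mathcal R\|\zeta_1\|_{L^2}$.

**Step 2: restriction to regular configurations.** Let $t\ge1$, $0<\delta_1\le1$ and $R=C_2t$. The constant $C_2\ge1$ is chosen in Step 3 and does not depend on $t$ or $\delta_1$. Let $G$ be the event that $\ell_1\le t$ and that the points of $Z$ in $B(X_1,9Rh)$ are $\delta_1h$-separated.

Under any tame law, (7) and a union bound over pairs give

$$\Pr{}^*[G^c]\le Ce^{-ct^d}+CR^d\delta_1^d.$$

Apply Lemma C.2 with $q=2$ and $U=\ell_1^{2k}\mathbf 1_{G^c}$. Taking $t$ large and then $\delta_1$ small makes $\mathbf E[\zeta_1^2\mathbf 1_{G^c}]$ an arbitrarily small multiple of $\mathcal R^2$. By Step 1, we can fix them, independently of $f$ and $m$, so that

$$\mathbf E[\zeta_1^2\mathbf 1_G]\ge c\mathcal R^2.\tag{13}$$

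**Step 3: construction of a chain.** Work on $G$, with $x=X_1$ and $X=Z_{-1}$. Let $r=(I-P_X)\mu$, so that $r(y)=\pi(y)\rho(u_y)$ for $y\notin X$. By (6) and (9),

$$|r(y)|\le C\big(th+\sqrt{th\,|x-y|}\big)^{2s}.$$

The function $v=\chi_{x,\delta_1h/4}$ belongs to $V_X$, so $\rho v=\langle r,v\rangle=\rho(rAv)$. Outside $B=B(x,Rh)$, we have $|Av(y)|\le C|x-y|^{-d-2s}\rho v$. This region contributes at most $C(t/R)^s\rho v$ to the last integral. Choose $C_2$ so that this is at most $\rho v/2$.

From now on, constants may depend on the fixed numbers $t$ and $\delta_1$. Since $\rho v\ge ch^d$ and $\|Av\|_2\le Ch^{d/2-2s}$, we get $\|r\mathbf 1_B\|_2\ge c\lambda h^{d/2}$. Also $|r|\le C\lambda$ on $B$. Hence $|r|\ge c\lambda$ on a subset of $B$ of measure at least $ch^d$, and $|\eta|\ge c$ there.

Remove from this subset the balls of radius $\delta_2h$ around the points of $Z$. Only boundedly many of them meet $B$. For a small fixed $\delta_2<\delta_1/4$, the remaining set $E_*$ still has measure at least $ch^d$.

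If $y\in B(x,3Rh)$ is at distance at least $\delta_2h/2$ from $X$, then $\pi(y)\asymp h^\nu$. The upper bound is (9), and the lower bound follows from (3) applied to a bump at $y$. By claim 4 of Lemma B.1, there is a fixed $\delta_3<\delta_2/2$ such that

$$\langle u_y,u_z\rangle=u_y(z)/\pi(z)\ge c\tag{14}$$

for any two such points with $|y-z|\le3\delta_3h$.

Choose $p_1\in E_*$ with $\rho(E_*\cap B(p_1,\delta_3h/4))\ge ch^d$. Join $p_0=x$ to $p_1$ by a path in $B(x,2Rh)$ that stays at distance at least $\delta_2h$ from $X$. Such a path is obtained by following a geodesic and going around the disjoint balls of radius $\delta_2h$ that it meets. Their boundaries are connected, since $d\ge2$ and $h$ is small.

Extend $p_0,p_1$ to a maximal $\delta_3h$-separated subset $p_0,\dots,p_{N'}$ of the path. Then $N'\le N$ for a constant $N$, and the graph joining points at distance at most $2\delta_3h$ is connected. Put $y_0=x$, and take any $y_i\in B(p_i,\delta_3h/4)$ for $1\le i\le N'$, with $y_1\in E_*$.

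The Gram matrix of the $u_{y_i}$ and the vector $(\eta(y_i))_i$ satisfy the hypotheses of Lemma D.1. Connectivity follows from (14). The bounds on $\eta$ follow from $y_1\in E_*$ and (9). For the smallest eigenvalue, test $\sum_ic_iu_{y_i}$ against the bump $\chi_{y_j,\delta_3h/4}$. By (3), its norm is at least $c|c_j|$, for each $j$.

**Step 4: from chains to one increment.** Draw $y_1,\dots,y_N$ independently from $\rho$, and independently of $Z$. Let $H$ be the event that they all lie in $B(x,3Rh)$. Given $Z\in G$, with probability at least $cm^{-N}$ the event $H$ holds and the first $N'$ points are placed as in Step 3. Apply Lemmas 4.1 and D.1 with $\tau=m\bar\Delta$, where $\bar\Delta=\mathbf E\Delta_1$. This gives

$$\mathbf E[\zeta_1^2\mathbf 1_G]\le Cm^{N+2}\sum_{S\subset\{y_0,\dots,y_N\}}\mathbf E\Big[\mathbf 1_{G\cap H}\big(Q_{X\cup S}f-Q_Xf-|S|\bar\Delta\big)^2\Big].\tag{15}$$

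Each difference in (15) is a sum of at most $N+1$ terms of the form

$$\Psi=Q_{X\cup S'\cup\{y_l\}}f-Q_{X\cup S'}f-\bar\Delta.$$

On $G\cap H$, all the $y_i$ lie in $B(y_l,6Rh)$, and this ball contains boundedly many points of $X$. We relax $G\cap H$ to these two conditions.

Integrating out the $y_i$ that do not occur in $\Psi$ gives a factor $(C/m)^{N-|S'|}$. Next, condition on $y_l$ and on the unordered set $X\cup S'$, which together determine $\Psi$. By exchangeability, the labels of $S'$ all fall on the boundedly many points of the ball with probability at most $(C/m)^{|S'|}$. Thus

$$\mathbf E[\mathbf 1_{G\cap H}\Psi^2]\le Cm^{-N}\mathbf E\Psi^2.$$

The variable $\Psi+\bar\Delta$ is a first difference for a sample of size between $m$ and $m+N$. By (10), removing each extra point changes it by at most $Ce_2/\sqrt m$ in $L^2$. Hence $\mathbf E\Psi^2\le2\operatorname{Var}\Delta_1+Ce_2^2/m$. Combining this with (13) and (15), we obtain for large $m$

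$$\operatorname{Var}\Delta_1\ge ce_2^2.\tag{16}$$

**Step 5: reverse Poincaré inequality.** Let $\mathbf E_i$ integrate out $X_i$. Let $v_l$ be the total squared norm of the terms of order $l\ge1$ in the Hoeffding decomposition of $F$. Then $\operatorname{Var}F=\sum_lv_l$, and

$$\sum_ll\,v_l=\sum_i\|(I-\mathbf E_i)F\|_{L^2}^2=m\big(\operatorname{Var}\Delta_1-\operatorname{Var}(\mathbf E_1\Delta_1)\big).$$

By the Efron–Stein inequality and (11),

$$\operatorname{Var}(\mathbf E_1\Delta_1)\le\sum_{j\ne1}\|\mathbf E_1\Delta_{1j}\|_{L^2}^2\le Ce_2^2/m.$$

Together with (16), this gives $\sum_ll\,v_l\asymp me_2^2$. Moreover, by (10),

$$\sum_ll(l-1)v_l=\sum_{i\ne j}\|(I-\mathbf E_i)(I-\mathbf E_j)F\|_{L^2}^2\le\sum_{i\ne j}\mathbf E\Delta_{ij}^2\le Cme_2^2.$$

The Cauchy–Schwarz inequality now yields

$$\operatorname{Var}F\ge\frac{(\sum_ll\,v_l)^2}{\sum_ll^2v_l}\ge cme_2^2\ge c\,\frac{\mathcal R^2}{m}.$$

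This proves part (a). □

### D.3. Bias

Let $r_Z=(I-P_Z)\mu$ and $\bar r=\mathbf Er_Z$. For $f\in\mathcal H$, we have $b_m(f)=-\langle f,\bar r\rangle$. By (12) and density, it suffices to prove that $\|\bar r\|_{H^{2s}}\le C\lambda$.

Define $\varrho_Z^2=\int\pi(x)\|u_x\|_1\,d\rho(x)$, with $X=Z$. By (7) and (9), $\mathbf E\varrho_Z^2\le C\lambda$. For $v\in V_Z$ and $g=\operatorname{sign}v$, (3) gives

$$\|v\|_1=\Big\langle v,\int g(x)\pi(x)u_x\,d\rho(x)\Big\rangle\le\varrho_Z\|v\|.\tag{17}$$

Here we expanded the squared norm of the integral using $\langle\pi(x)u_x,\pi(y)u_y\rangle=\pi(x)u_x(y)$. In particular, the functional $v\mapsto\rho v$ has norm at most $\varrho_Z$ on $V_Z$. Its representer is $r_Z$.

Let $\xi$ be a smooth vector field whose flow $\Phi_t$ preserves $\rho$. Put $U_tv=v\circ\Phi_t$ and $r^t=U_tr_{\Phi_t(Z)}$. Then $r^t$ belongs to the fixed space $V_Z$ and solves

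$$\langle U_{-t}r^t,U_{-t}v\rangle=\rho v\qquad\text{for all }v\in V_Z.\tag{18}$$

For $|t|\le1$, the bilinear form on the left is uniformly coercive on $\mathcal H$. It is represented by $U_tAU_{-t}$, whose $l$-th derivative in $t$ is $U_t(\operatorname{ad}_\xi^lA)U_{-t}$. Taking a commutator with a vector field does not increase the order of a scalar pseudodifferential operator. Each of these derivatives is therefore bounded from $H^s$ to $H^{-s}$, and the form is smooth in $t$.

Differentiate (18) repeatedly and use coercivity on $V_Z$. By induction, with constants independent of $Z$,

$$\partial_t^lr^t\in V_Z,\qquad\|\partial_t^lr^t\|\le C_l\varrho_Z.$$

Since $\Phi_t(Z)$ has the law of $Z$, we have $\mathbf Er^t=U_t\bar r$. Differentiating at zero and applying (17) gives

$$\|\xi^l\bar r\|_1\le C_l\,\mathbf E\varrho_Z^2\le C_l\lambda\qquad\text{for all }l\ge0.\tag{19}$$

Finitely many such fields $\xi_1,\dots,\xi_J$ span every tangent space. Indeed, in a chart where $\rho$ has density $p$, the field $p^{-1}\big((\partial_jg)\partial_i-(\partial_ig)\partial_j\big)$ preserves $\rho$ for every compactly supported smooth $g$. For $i\ne j$, it equals $p^{-1}\partial_i$ wherever $g$ coincides locally with the $j$-th coordinate. Compactness gives a finite family.

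The operator $\sum_i\xi_i^{2l}$ is therefore elliptic of order $2l$. Since $L^1$ embeds in $H^{-d}$, elliptic regularity and (19) give $\|\bar r\|_{H^{2l-d}}\le C_l\lambda$. Taking $2l\ge2s+d$ proves part (b). □

### D.4. Normal approximation

Write $\sigma=\sigma_m(f)$ and $\bar F=(F-\mathbf EF)/\sigma$. Let $\mathcal F_i$ be generated by $X_1,\dots,X_i$. The martingale differences of $F$ are

$$d_i=\mathbf E[\Delta_i\mid\mathcal F_i]-\mathbf E[\Delta_i\mid\mathcal F_{i-1}].$$

We have $\mathbf E_id_i=0$, and $\bar F-\Delta_i/\sigma$ does not depend on $X_i$. Hence, for Lipschitz $g$,

$$\mathbf E[\bar Fg(\bar F)]=\sigma^{-1}\sum_i\mathbf E\big[d_i\big(g(\bar F)-g(\bar F-\Delta_i/\sigma)\big)\big].$$

Set $\Theta=\sum_id_i\Delta_i$. Taking $g$ to be the identity shows that $\mathbf E\Theta=\sigma^2$.

By Stein's lemma, $d_W(\bar F,N(0,1))$ is at most the supremum of $|\mathbf E[g'(\bar F)-\bar Fg(\bar F)]|$ over functions with $|g'|\le1$ and $|g''|\le2$. For these functions,

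$$|g(z)-g(z-t)-tg'(z)|\le\min(2|t|,t^2)\le2|t|^{q-1}.$$

Therefore

$$d_W(\bar F,N(0,1))\le\sigma^{-2}\,\mathbf E|\Theta-\mathbf E\Theta|+Cm\,(e_q/\sigma)^q.\tag{20}$$

Let $p=1/(1-a)$, so that $1<p<q/2$. Define $d_i^j$ from $\Delta_i^j$ as $d_i$ was defined from $\Delta_i$. The variable $\Theta^j=\sum_{i\ne j}d_i^j\Delta_i^j$ does not depend on $X_j$, and

$$\Theta-\Theta^j=d_j\Delta_j+\sum_{i\ne j}\big(d_i\Delta_{ij}+(d_i-d_i^j)\Delta_i^j\big).$$

We claim that $\|\Theta-\Theta^j\|_{L^p}\le Ce_q^2$. The first term satisfies this bound by Hölder's inequality. Up to signs, the rest consists of four sums $\sum_{i\ne j}S_iB_i$, where

$$S_i=\mathbf E[\Delta_{ij}\mid\mathcal G_i],\qquad B_i=\mathbf E[\Delta_i\mid\mathcal G_i']\ \text{ or }\ B_i=\Delta_i^j,$$

and the $\sigma$-fields are generated by subsets of the points.

In each case, $\|B_i\|_{L^q}\le Ce_q$ and $\mathbf E[\omega_{ij}|B_i|^q]\le Ce_q^q/m$. The latter follows from (10) and Jensen's inequality when $B_i=\Delta_i^j$, or when $\mathcal G_i'$ contains both $X_i$ and $X_j$. Otherwise it follows from $\mathbf E[\omega_{ij}\mid\mathcal G_i']\le C/m$.

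If $\mathcal G_i$ omits $X_i$ or $X_j$, then (11) gives $\|S_iB_i\|_{L^{q/2}}\le Ce_q^2/m$. These indices contribute at most $Ce_q^2$ in total. For the remaining indices, (10) gives $\mathbf E[\omega_{ij}|S_i/\omega_{ij}|^q]\le Ce_q^q/m$, and

$$\sum_i|S_iB_i|\le\Big(\sum_i\omega_{ij}\Big)^{1-2/q}\Big(\sum_i\omega_{ij}|S_i/\omega_{ij}|^q\Big)^{1/q}\Big(\sum_i\omega_{ij}|B_i|^q\Big)^{1/q}.$$

The first factor has bounded moments of all orders. Each of the other two has $L^q$ norm at most $Ce_q$. Since $p<q/2$, Hölder's inequality proves the claim.

The $j$-th martingale difference of $\Theta$ has $L^p$ norm at most $2\|\Theta-\Theta^j\|_{L^p}$. For martingale differences $M_j$ and $1\le p\le2$, we have $\mathbf E|\sum_jM_j|^p\le2\sum_j\mathbf E|M_j|^p$ (von Bahr and Esseen 1965). Thus

$$\mathbf E|\Theta-\mathbf E\Theta|\le Cm^{1/p}e_q^2.$$

The same argument applies to $\hat\sigma_m^2=\sum_i\Delta_i^2$, because $\Delta_i^2-(\Delta_i^j)^2=\Delta_{ij}(\Delta_i+\Delta_i^j)$.

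Put $\Lambda=m^{-a}(\mathcal R_{m,q}(f)/\mathcal R)^2$. By part (a), $m^{1/p}e_q^2/\sigma^2\le C\Lambda$, and the last term of (20) is at most $C\Lambda^{q/2}$. Since the Wasserstein distance in (20) is always at most $2$, part (c) follows. □

## E. Proofs of the consequences

*Proof of Corollary 4.1:* Let $\theta=\beta/(2s)$. Since $z/(1+z)\le z^\theta$ for $z>0$, the spectral theorem gives

$$\mathcal R_m(f)\le\lambda^\theta\|A^\theta f\|_2\le Cm^{-\beta/d}\|f\|_{H^\beta}.$$

Moreover, $\lambda\le m^{-1/2-\beta/d}$ when $\beta\le2s-d/2$. The claim follows from parts (a) and (b) of Theorem 4.1. □

*Proof of Corollary 4.2:* Let $X$ be the landmark set and $g=f-I_Xf$. Since $g$ vanishes on $X$,

$$\hat Q_{m,n}f-\hat\rho_nf=\Big(1-\frac mn\Big)(Q_mf-\rho f)-\frac1n\sum_{i>m}\big(g(X_i)-\rho g\big).\tag{21}$$

The last term is centered given the landmarks, and its second moment is at most $\mathbf E\|g\|_2^2/n$. We have $g(X_{m+1})=h^{-\nu}\pi(X_{m+1})\zeta(X_{m+1})$. Lemmas C.1 and C.2, with $M=m+1$, thus give $\mathbf E\|g\|_2^2\le C\mathcal R_m(f)^2$. The two terms in (21) are orthogonal, so Theorem 4.1 and Corollary 4.1 give the result. □

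*Proof of Theorem 5.1:* By parts (a) and (b) of Theorem 4.1, the second condition in (1) gives $b_m(f)/\sigma_m(f)\to0$. Part (c) then proves claim 1.

Part (c) also shows that $(\hat\sigma_m^2-\mathbf E\hat\sigma_m^2)/\sigma_m(f)^2\to0$ in probability. By part (a), $1\le\mathbf E\hat\sigma_m^2/\sigma_m(f)^2\le C$. This proves claim 2.

The normalized errors of $J$ independent copies converge jointly to independent standard Gaussians. Their Student statistic therefore converges to the Student law with $J-1$ degrees of freedom. If $m=o(n)$, the last term of (21) is $o(\sigma_m(f))$ in $L^2$ for each landmark set, so the limit is unchanged. This proves claim 3. □

**Verification of the examples.** The operator $A$ maps the Bessel potential space $H^{2s}_q$ boundedly to $L^q$. Moreover, $B^{\beta'}_{q,\infty}$ is the real interpolation space $(L^q,H^{2s}_q)_{\beta'/(2s),\infty}$ (Triebel 1992). Hence $f\in B^{\beta'}_{q,\infty}$ implies $\mathcal R_{m,q}(f)\le C_fh^{\beta'}$. By (2), we can choose $a>0$ with $2(\beta-\beta')/d<a<1-2/q$, which gives the first condition in (1). The second follows from $\beta<2s-d/2$.

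Now let $f$ be the indicator of a region with nonempty smooth boundary. Then $f\in B^{1/q}_{q,\infty}$ for every $q\ge2$. In a chart that flattens a piece of the boundary, take a finite difference of integer order greater than $2s$, with step $h$ across the boundary. Applied to $f$, it has local $L^2$ norm at least $c_fh^{1/2}$. This norm is also at most

$$C\big(\|f-f_\lambda\|_2+h^{2s}\|f_\lambda\|_{H^{2s}}\big)\le C\mathcal R_m(f).$$

Thus $\mathcal R_m(f)\asymp h^{1/2}$, and (2) holds with $\beta=1/2$ and $\beta'=1/q$. □
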